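# One-Shot Federated Learning with Dependent Data: Sharp Local Bias and Optimal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garin, Evgeniou and Vayatis base their weighting scheme for one-shot federated learning on a bound for each node: with $n$ independent observations and a convex loss with Lipschitz Hessian, the local minimizer has mean squared error (MSE) and bias of order $1/n$. We remove the independence assumption, and we also treat convex Lipschitz losses that are not differentiable. Suppose that each observation is within $\varphi(q)$ of being independent of the others once $q$ observations are deleted. We show that the local MSE is of order $v=n^{-1}\sum_{q<n}\varphi(q)$. The local bias is of order $v$ for smooth losses with bounded derivatives, and of order $\min_q\{q/n+\varphi(q)\}$ for Lipschitz losses. Stationary sequences attain these orders for every $\varphi$. In fixed dimension, this determines the worst-case error of every convex weighting up to constants and gives rate-optimal weights in closed form.

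**Keywords:** Federated Learning; Dependent Data; Non-Smooth Losses; Bias; Algorithmic Stability

## 1 Introduction

When data cannot be pooled, the cheapest form of collaboration uses a single message. Each of $m$ nodes minimizes its own empirical risk, and a server returns a weighted average of the minimizers. Averaging reduces the variance but leaves a common bias in place. The local bias therefore decides how many nodes are useful and how much weight a small node should receive.

Garin, Evgeniou and Vayatis (GEV below) study this problem for unequal sample sizes $n_i$. Their Theorem 1 bounds the local MSE by $O(1/n_i)$ and the squared local bias by $O(1/n_i^2)$. Their algorithm, FESC, optimizes the weights against these two orders. The theorem requires i.i.d. observations and a loss with Lipschitz Hessian.

Data that stay where they were produced are seldom independent. Two of the three real datasets in GEV are time series, and the third is spatial. Common losses, such as the quantile and hinge losses, also have kinks. We therefore ask: (i) how large are the local MSE and bias under dependence, and (ii) which weights are then optimal?

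We answer both questions with no assumption on the structure of the dependence inside a node. The answers show that kinks and dependence interact. For sequences mixing at the rate $k^{-s}$ with $s>1$, smooth losses keep a bias of order $1/n$, while Lipschitz losses have worst-case bias of exact order $n^{-s/(s+1)}$. Under geometric mixing, the exact order for Lipschitz losses is $(\log n)/n$.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results. Section 5 constructs the extremal examples, and Section 6 proves the upper bounds.

## 2 Related works

Zhang et al. (2013) proved the rate $1/(mn)+1/n^2$ for averaged minimizers under eighth-moment conditions, and Rosenblatt and Nadler (2016) gave asymptotically exact errors. GEV need only fourth moments and allow unequal sizes. Gu and Chen (2022) treat heterogeneous nodes, and Tepavčević et al. (2026) add a sample held by the server. Salehkaleybar et al. (2021) allow general messages and losses with Lipschitz gradient. For quantile regression, Volgushev et al. (2019) show that averaging is efficient with $o(\sqrt N/\log N)$ nodes, where $N$ is the total sample size. All these works assume independent observations.

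For dependent data, Bao and Ullah (2007) expand the bias of smooth estimators, and Sun and Lin (2022) analyze distributed kernel ridge regression. Non-smooth convex M-estimators are usually studied through Bahadur representations; see Niemiro (1992) and, for dependent errors, Wu (2007). With kinks, the remainder is typically at least of order $n^{-3/4}$, which is too coarse to identify the bias. We know of no earlier sharp bias bound for general convex losses under dependence.

The closest technique is that of Mohri and Rostamizadeh (2010). They extend the stability method of Bousquet and Elisseeff (2002) to mixing sequences by deleting a window of observations, and we use the same deletion. They assume uniform stability, which unregularized minimization lacks, because the empirical risk can be flat. Our main step is to prove that it is stable on average.

Two other ideas enter that step. Carmon et al. (2023) exploit the non-negativity of Bregman divergences, and we use a Jensen gap in a similar way. Comparing expectations through a bounded density ratio comes from differential privacy (Dwork et al., 2015). Our measure of dependence is an approximate form of the dependency neighborhoods of Stein's method (Chen and Shao, 2004).

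## 3 Setup and main assumptions

### 3.1 Federated statistics

Let $\Theta\subset\mathbb R^d$, let $Z$ have law $P$, and let $R(\theta)=\mathbb E\,\ell(\theta;Z)$ be the risk, with minimizer $\theta^*$.

**Definition 1** (Federated setting). Node $i\in[m]$ holds $n_i$ observations, each of law $P$, with an arbitrary joint law. Different nodes are independent. Node $i$ computes any measurable minimizer $\hat\theta_i$ of its empirical risk over $\Theta$. The server returns $\hat\theta_w=\sum_iw_i\hat\theta_i$, with deterministic weights $w_i\ge0$ that sum to one.

For random elements $U,V$, let $\beta(U,V)\in[0,1]$ be the total variation distance between their joint law and the product of their laws. If $f$ takes values in an interval of length $c$, then
$$\Big|\mathbb Ef(U,V)-\mathbb E\int f(u,V)\,P_U(du)\Big|\le c\,\beta(U,V).\tag{1}$$

**Definition 2** (Dependence profile). A *profile* is a non-increasing function $\varphi:\{0,1,\dots\}\to[0,1]$ with $\varphi(0)=1$ and $\varphi(q)\to0$. A sample $Z_1,\dots,Z_n$ *admits* $\varphi$ if, for every $j$ and every $q\ge1$, there is a window $N_j\subset[n]$ such that
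$$j\in N_j,\qquad |N_j|\le q,\qquad \beta\big(Z_j,(Z_l)_{l\notin N_j}\big)\le\varphi(q).$$

Every sample admits a profile, and we can always take $\varphi(q)=0$ for $q\ge n$. Three cases are standard.

- Independent data admit $\varphi(1)=0$.
- Data with a dependency graph of degree less than $q$, such as clustered data, admit $\varphi(q)=0$.
- A sequence with mixing coefficients $\beta(k)=\sup_j\beta((Z_l)_{l\le j},(Z_l)_{l\ge j+k})$ admits $\varphi(q)=\min\{1,3\beta(\lceil q/2\rceil)\}$ for $1\le q<n$. To see this, put $k=\lceil q/2\rceil$ and $N_j=\{l:|l-j|<k\}$. Making the past, $Z_j$ and the future mutually independent costs $2\beta(k)$. Restoring the joint law of past and future costs another $\beta(k)$.

Our bounds involve the quantities
$$v=\frac1n\sum_{q=0}^{n-1}\varphi(q),\qquad v^{(p)}=\frac1n\sum_{q=0}^{n-1}\varphi(q)^{1-2/p},\qquad \varepsilon=\min_{q\ge1}\Big\{\frac qn+\varphi(q)\Big\}.$$
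We have $v^{(\infty)}=v$, and splitting the sum at $q$ shows that $1/n\le v\le\varepsilon\le2$. For independent data, all three equal $1/n$. A subscript $i$ refers to the size $n_i$ and the profile $\varphi_i$ of node $i$.

**Main result.** For convex Lipschitz losses, the worst-case MSE of $\hat\theta_w$ has the order of
$$\sum_i v_iw_i^2+\Big(\sum_i\varepsilon_iw_i\Big)^2 .$$
This holds for all sizes, profiles and weights. The expression is minimized by $w_i\propto(\nu-\varepsilon_i)_+/v_i$, for a threshold $\nu$ given in Section 4.2.

### 3.2 Regularity Assumptions

Vector norms are Euclidean and matrix norms are operator norms. The constants below are positive.

**Assumption 1** (Parameter space). The set $\Theta$ is compact and convex. It contains the closed ball $B$ of center $\theta^*$ and radius $\rho$, and $\|\theta-\theta^*\|\le M$ on $\Theta$.

**Assumption 2** (Convexity). The loss is convex and continuous in $\theta$, and integrable in $z$.

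**Assumption 3** (Risk). On $B$, the risk is twice differentiable, $\lambda I\preceq\nabla^2R\preceq HI$, and $\nabla^2R$ is $L$-Lipschitz.

**Assumption 4** (Loss). One of the following conditions holds.

- **(S$_p$)**, with $2<p\le\infty$. On $B$, the loss $\ell(\cdot;z)$ has an $L(z)$-Lipschitz Hessian. The $L^p$ norms of $\|\nabla\ell(\theta^*;Z)\|$, $\|\nabla^2\ell(\theta^*;Z)-\nabla^2R(\theta^*)\|$ and $L(Z)$ are at most $G$, $H$ and $L$, respectively.
- **(Lip)** Each $\ell(\cdot;z)$ is $G$-Lipschitz on $B$.

The assumptions of GEV imply Assumptions 1–3 and (S$_4$), after shrinking $\rho$, halving $\lambda$ and enlarging $H$. Condition (Lip) requires no derivative of the loss. It holds for the quantile and hinge losses with bounded features, and for the geometric median.

Throughout, $C$ denotes constants that depend only on $G,H,L,\lambda,\rho,M$.

## 4 Federated Estimation with Dependence Correction

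### 4.1 Sharp Bounds on Local MSE and Local Bias

**Theorem 1.** *Let Assumptions 1–3 hold, and let the sample of node $i$ admit the profile $\varphi_i$.*

*(a) Under (S$_p$),*
$$\mathbb E\|\hat\theta_i-\theta^*\|^2\le Cd\,v_i^{(p)},\qquad\|\mathbb E\hat\theta_i-\theta^*\|\le Cd\,v_i^{(p)}.$$

*(b) Under (Lip),*
$$\mathbb E\|\hat\theta_i-\theta^*\|^2\le Cd^6v_i,\qquad\|\mathbb E\hat\theta_i-\theta^*\|\le Cd^6\varepsilon_i.$$

Part (a) shows that the orders in Theorem 1 of GEV remain valid, under their assumptions on the loss, whenever $\sum_q\sqrt{\varphi(q)}<\infty$. Its proof is a short adaptation of theirs. Part (b) is the main contribution, and no Taylor expansion of the loss is available to prove it.

The next theorem shows that part (b), and part (a) with $p=\infty$, are sharp for every profile.

**Theorem 2.** *Fix any sizes $n_i$ and profiles $\varphi_i$. There are two one-dimensional problems satisfying Assumptions 1–3 with $G=H=L=4$, $\lambda=1/3$, $\rho=1/2$ and $M=1$. In both, node $i$ observes a stationary sequence that admits $\varphi_i$ and has $\beta(k)\le\varphi_i(2k)$, and its minimizer is almost surely unique. Moreover, for every $i$:*

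*(a) The first problem satisfies (S$_\infty$) and (Lip), and*
$$\operatorname{Var}\hat\theta_i\ge v_i/800,\qquad\theta^*-\mathbb E\hat\theta_i\ge v_i/800.$$

*(b) The second problem satisfies (Lip), and*
$$\mathbb E\hat\theta_i-\theta^*\ge\varepsilon_i/32 .$$

To pass to the aggregate, put $b_i=\varepsilon_i$ under (Lip) and $b_i=v_i$ under (S$_\infty$). Define
$$\mathcal Q(w)=\sum_iv_iw_i^2+\Big(\sum_ib_iw_i\Big)^2.$$

**Corollary 3.** *In each of these two classes and for every $w$, we have $\mathbb E\|\hat\theta_w-\theta^*\|^2\le C_d\,\mathcal Q(w)$, where $C_d$ depends only on $d$ and the constants in the assumptions. For every $w$, one of the problems of Theorem 2 belongs to the class and has MSE at least $c\,\mathcal Q(w)$, with $c>0$ universal.*

*Proof.* Since the nodes are independent,
$$\mathbb E\|\hat\theta_w-\theta^*\|^2=\sum_iw_i^2\operatorname{Tr}\operatorname{Var}\hat\theta_i+\Big\|\sum_iw_i(\mathbb E\hat\theta_i-\theta^*)\Big\|^2 .$$
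Theorem 1 gives the upper bound. In each problem of Theorem 2, all the biases have the same sign. So for each of the two terms of $\mathcal Q(w)$, some problem in the class has MSE at least a constant times that term. Take the larger term. ∎

Under (S$_p$), the upper bound holds with $v_i^{(p)}$ in place of both $v_i$ and $b_i$.

### 4.2 Optimization of the Weights

By Corollary 3, minimizing $\mathcal Q$ minimizes the worst-case MSE up to a constant. The solution has a water-filling form, as in GEV and in minimax linear estimation (Sacks and Ylvisaker, 1978).

**Proposition 4.** *Let $\nu$ be the unique solution of $\sum_ib_i(\nu-b_i)_+/v_i=1$, and put $S=\sum_i(\nu-b_i)_+/v_i$. The minimum of $\mathcal Q$ over the simplex is $\nu/S$, attained at*
$$w_i^*=\frac{(\nu-b_i)_+}{S\,v_i}.$$

*Proof.* The left side of the equation is continuous in $\nu$. It vanishes up to $\min_ib_i$ and then increases strictly to infinity, so $\nu$ exists and is unique. Since $\sum_ib_iw_i^*=1/S$,
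$$\tfrac12\partial_i\mathcal Q(w^*)=v_iw_i^*+b_i/S=\max(\nu,b_i)/S .$$
This is at least $\nu/S$, with equality when $w_i^*>0$. These are the optimality conditions for a convex function on the simplex. Finally, $\mathcal Q(w^*)=\frac12\langle w^*,\nabla\mathcal Q(w^*)\rangle=\nu/S$. ∎

**Algorithm 1** (Aggregation with dependence correction)

1. Node $i$ sends $\hat\theta_i$, together with the numbers $v_i$ and $b_i$ computed from its size and profile.
2. The server finds $\nu$ and $w^*$ as in Proposition 4.
3. The server returns $\sum_iw_i^*\hat\theta_i$.

It suffices to know $v_i$ and $b_i$ up to constant factors, since such errors change $\mathcal Q$ only by a constant factor.

### 4.3 Discussion

#### 4.3.1 The Admissible Number of Nodes

Suppose that all nodes have size $n$ and profile $\varphi$. The pooled sample admits $\varphi(q)\mathbf 1_{\{q<n\}}$, so Theorem 1 gives the centralized rate $v/m$. The best weights are uniform and give $v/m+b^2$. Averaging thus keeps the centralized rate in the worst case if and only if $m=O(v/b^2)$. The table lists the resulting orders.

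| Profile | $v$ | $\varepsilon$ | Largest $m$, (S$_\infty$) | Largest $m$, (Lip) |
|---|---|---|---|---|
| independent | $1/n$ | $1/n$ | $n$ | $n$ |
| $e^{-cq}$ | $1/n$ | $(\log n)/n$ | $n$ | $n/\log^2n$ |
| $(1+q)^{-s}$, $s>1$ | $1/n$ | $n^{-s/(s+1)}$ | $n$ | $n^{(s-1)/(s+1)}$ |
| $(1+q)^{-1}$ | $(\log n)/n$ | $n^{-1/2}$ | $n/\log n$ | $\log n$ |
| $(1+q)^{-s}$, $0<s<1$ | $n^{-s}$ | $n^{-s/(s+1)}$ | $n^s$ | $n^{s(1-s)/(1+s)}$ |

By Section 3.1 and Theorem 2, the same orders are exact for $\beta$-mixing sequences with these decay rates. In the second and third rows, dependence leaves the order of the MSE unchanged and still increases the bias. It therefore cannot be summarized by an effective sample size.

#### 4.3.2 Comparison with FESC

Take one node of size $n^2$ and $n$ nodes of size $n$. Assume (Lip) and the profile $(1+q)^{-s}$ with $s>1$.

Weights proportional to size give the small nodes a total weight of $1/2$. FESC with its hyperparameter set to $1$ activates every node and gives the large one the weight $3/4-1/(4n^2)$. By Theorem 2(b), both schemes have worst-case MSE at least of order $n^{-2s/(s+1)}$.

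Algorithm 1 attains the centralized rate $n^{-2}$, because $\mathcal Q(w^*)$ is at most the value obtained by using the large node alone. The gain is polynomial in $n$.

## 5 Extremal Examples

This section proves Theorem 2. We use a moving-minimum process (cf. Deheuvels, 1983) in which small values persist longer. Holding times that depend on the state play a similar role in Doukhan et al. (1994). We describe one node and omit its index.

### 5.1 The process

For $u\in(0,1)$, let
$$Q(u)=\min\{q:\varphi(q)\le u\},\qquad T(u)=\lceil Q(u)/2\rceil .$$
Both functions are finite, non-increasing and at least $1$.

Take a Poisson process on $\mathbb Z\times(0,1)$ with intensity $du/(2T(u))$ above each integer, and give each point an independent fair sign. A point $(k,u)$ has height $u$ and *covers* the sites $k,\dots,k+T(u)-1$.

Let $U_j$ and $Y_j$ be the height and the sign of the lowest point covering $j$. If no point covers $j$, set $(U_j,Y_j)=(1,0)$. Let the $\xi_j$ be i.i.d. uniform on $[-1,1]$ and independent of everything else, and put $Z_j=(U_j,Y_j,\xi_j)$.

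The sequence is stationary. The heights of the points covering a given site have intensity $du/2$. So the law of $Z_j$ does not depend on $\varphi$, and $\mathbb P(U_j>u)=e^{-u/2}$ for $0\le u<1$.

We now check the profile. Given $q\ge1$, put $h=\lceil q/2\rceil$ and $N_j=\{l:|l-j|<h\}$. A point that covers both $j$ and a site outside $N_j$ has $T(u)>h$, and hence $u<\varphi(2h)$. Such a point exists with probability at most $\varphi(2h)/2$.

Recomputing $Z_j$ without these points gives a variable independent of $(Z_l)_{l\notin N_j}$. This moves the joint law and the product law by at most $\varphi(2h)/2$ each. Therefore
$$\beta(Z_j,(Z_l)_{l\notin N_j})\le\varphi(2h)\le\varphi(q).$$
In the same way, recomputing $(Z_l)_{l\le0}$ without the points that cover both $0$ and $k$ gives $\beta(k)\le\varphi(2k)$.

### 5.2 A smooth loss

The mean $\mathbb EY_jY_l$ is the probability that $j$ and $l$ have the same lowest point. This happens if exactly one point covers $j$ or $l$, and that point covers both. The points covering $j$ or $l$ have total intensity at most $1$, so
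$$\mathbb EY_jY_l\ge\frac1{2e}\int_0^1\Big(1-\frac{|j-l|}{T(u)}\Big)_+du .$$
For each $j\in[n]$, at least $\min(n,Q(u))/4$ indices $l\in[n]$ satisfy $|j-l|\le T(u)/2$. Also, $\int_0^1\min(n,Q(u))\,du=nv$. The sample mean $\bar Y$ is centered, and it follows that
$$\operatorname{Var}\bar Y\ge\frac v{16e}\ge\frac v{44}.$$

Take $\Theta=[-1,1]$ and $\ell(\theta;Z)=2e^\theta-(2+Y)\theta$. Then $R(\theta)=2e^\theta-2\theta$, $\theta^*=0$, and the assumptions hold with the stated constants. The unique minimizer is $\hat\theta=\psi(\bar Y)$, where $\psi(y)=\log(1+y/2)$.

On $[-1,1]$ we have $\psi'\ge1/3$ and $\psi''\le-1/9$. Hence $\operatorname{Var}\hat\theta\ge\operatorname{Var}(\bar Y)/9$ and $\mathbb E\hat\theta\le-\operatorname{Var}(\bar Y)/18$. This proves Theorem 2(a).

### 5.3 A loss with a kink

Take $\Theta=[-1/2,1/2]$, $\kappa=1/(64\max_in_i)$ and
$$\ell(\theta;Z)=(\theta-U)_++\tfrac14\min(\theta,0)^2-\kappa\xi\theta .$$
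Then $R'(\theta)=1-e^{-\theta/2}$ for $\theta\ge0$, and $R'(\theta)=\theta/2$ for $\theta\le0$. So $\theta^*=0$, and the assumptions hold with the stated constants.

If $\bar\xi<0$, the unique minimizer is $2\kappa\bar\xi\ge-2\kappa$. If $\bar\xi>0$, it is $\min(1/2,U_1,\dots,U_n)$, because $\kappa\bar\xi<1/n$.

Let $t=\varepsilon/4\le1/2$. From $\varepsilon\le Q(t)/n+t$ we get $T(t)\ge3nt/2$. The expected number of points of height at most $t$ that cover a site of $[n]$ is therefore
$$\int_0^t\frac{n+T(u)-1}{2T(u)}\,du\le\frac t2+\frac{nt}{2T(t)}\le\frac7{12}<\log2 .$$
Thus $\min_jU_j>t$ with probability at least $1/2$, independently of $\bar\xi$. Since $\varepsilon\ge1/n$,
$$\mathbb E\hat\theta\ge t/4-2\kappa\ge\varepsilon/32 .$$
This proves Theorem 2(b). ∎

## 6 Proofs

We fix a node and omit its index. We translate so that $\theta^*=0$. We also set $\varphi(q)=0$ for $q\ge n$, which leaves $v$ and $v^{(p)}$ unchanged and does not increase $\varepsilon$. Write
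$$\ell_j=\ell(\cdot;Z_j),\qquad\hat R=\frac1n\sum_j\ell_j,\qquad A=\nabla^2R(0),$$
and let $\partial_ef(x)$ be the one-sided derivative of $f$ at $x$ in the direction $e$.

At any fixed $x$ in the interior of $B$, the loss is almost surely differentiable, and its gradient has mean $\nabla R(x)$. Indeed, $\partial_e\ell(x;Z)+\partial_{-e}\ell(x;Z)$ is non-negative, and it has mean zero by dominated convergence. So all partial derivatives exist almost surely, which implies differentiability for a convex function (Rockafellar, 1970, Theorem 25.2). In particular, $\bar g=\nabla\hat R(0)$ exists almost surely and is centered.

### 6.1 Proof of Theorem 1

Both parts use a covariance bound of the type due to Davydov (1968).

**Lemma 1.** *If $f(Z)$ is a centered random vector and $2<p\le\infty$, then*
$$\mathbb E\Big\|\frac1n\sum_jf(Z_j)\Big\|^2\le2\|f\|_{L^p}^2\,v^{(p)}.$$

**Part (a).** Put $\bar L=n^{-1}\sum_jL(Z_j)$ and
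$$W=\|\bar g\|+\|\nabla^2\hat R(0)-A\|+|\bar L-\mathbb EL(Z)| .$$
Lemma 1, applied to the Hessians in the Frobenius norm, gives $\mathbb EW^2\le Cd\,v^{(p)}$. Let $\rho_0=\min(\rho,\lambda/(8L))$ and $c_0=\min(L,\lambda/4,\lambda\rho_0/8)$.

Suppose that $W\le c_0$. Then $\bar L\le2L$, and $\nabla^2\hat R\succeq\lambda I/2$ on the ball of radius $\rho_0$. On this ball,
$$\hat R(\theta)-\hat R(0)\ge\lambda\|\theta\|^2/4-\|\bar g\|\,\|\theta\|,$$
and the right side is positive on its boundary. By convexity, $\hat\theta$ lies inside the ball, so $\|\hat\theta\|\le4\|\bar g\|/\lambda$ and $\nabla\hat R(\hat\theta)=0$. Taylor's formula gives
$$\|A\hat\theta+\bar g\|\le W\|\hat\theta\|+L\|\hat\theta\|^2\le CW^2 .$$

If $W>c_0$, then $\|\hat\theta\|\le M\le CW$ and $\|\hat\theta+A^{-1}\bar g\|\le M+W/\lambda\le CW^2$.

In both cases, $\|\hat\theta\|^2\le CW^2$ and $\|\hat\theta+A^{-1}\bar g\|\le CW^2$. Taking expectations and using $\mathbb E\bar g=0$ proves (a).

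**Part (b).** Let $B_0$ be the closed ball of radius $\rho/2$. For a continuous convex function $F$ on $B_0$ and for $a>0$, define
$$K_F(y)=\{x\in B_0:F(x)\le\min_{B_0}F+y\},$$
$$r_a(F)=\max\big\{\|x-x'\|:\ x,x'\in K_F(a\|x-x'\|^2)\big\}.$$
The *flat radius* $r_a(F)$ is the largest scale at which $F$ fails to grow quadratically. The maximum is attained by compactness. It lies in $[0,\rho]$ and is non-decreasing in $a$. It is upper semicontinuous in $F$ for the uniform norm, hence measurable.

Two properties follow from the definition. First,
$$r_a(F)\le\operatorname{diam}K_F(ar^2)\le r\qquad\text{for all }r\ge r_a(F).\tag{2}$$
Second, if $\theta$ minimizes $F$ and $x\in B_0$, then
$$F(x)-F(\theta)\le\gamma\|x-\theta\|\quad\Longrightarrow\quad\|x-\theta\|\le\max\{r_a(F),\gamma/a\}.\tag{3}$$

The next lemma says that, above the flat radius, a small Lipschitz perturbation barely changes a sublevel set.

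**Lemma 2.** *Let $F$ and $\tilde F$ be continuous and convex on $B_0$, with $\tilde F-F$ being $\gamma$-Lipschitz. Let $0<\eta\le1/(2d)$, and let $r>0$ satisfy $r\ge r_a(F)$ and $\gamma\le\eta ar$. Then*
$$K_F(ar^2)\subset K_{\tilde F}((1+\eta)ar^2),\qquad\operatorname{vol}K_{\tilde F}((1+\eta)ar^2)\le3\operatorname{vol}K_F(ar^2).$$
*In particular, $\gamma\le\eta a\,r_a(F)$ implies $r_{(1+\eta)a}(\tilde F)\ge r_a(F)$.*

We measure curvature on a convex body $K\subset B_0$, with centroid $c_K$, by the Jensen gap
$$J_f(K)=\frac1{\operatorname{vol}K}\int_Kf-f(c_K).$$
It is linear in $f$.

**Lemma 3.** *Let $f$ be convex and $G$-Lipschitz on $B$, and let $K\subset K'\subset B_0$ be convex bodies. Then:*

1. $0\le J_f(K)\le G\operatorname{diam}K$;
2. $\operatorname{vol}(K)\,J_f(K)\le\operatorname{vol}(K')\,J_f(K')$;
3. $J_R(K)\ge\lambda(\operatorname{diam}K)^2/(24d^2)$.

Given $q\ge1$, take the windows of Definition 2 and set
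$$F_j=\frac1n\sum_{l\notin N_j}\ell_l,\qquad\gamma=\frac{qG}n .$$
Then $\hat R-F_j$ is $\gamma$-Lipschitz. A wide sublevel set of $F_j$ forces $\ell_j$ to have a large Jensen gap on average. On the other hand, these gaps cannot average to more than a multiple of the height of the sublevel set. Comparing the two facts gives the key estimate.

**Lemma 4.** *Let $a=\lambda/(4608d^2)$ and $\tau=8dG/a$. Then $\mathbb E\,r_a(\hat R)^2\le2\tau^2v$. If $q$ attains the minimum defining $\varepsilon$, then $\mathbb E\,r_a(F_j)\le5\tau\varepsilon$ for every $j$.*

The last lemma takes the place of smoothness of the loss.

**Lemma 5.** *Let $H'=H+2G/\rho$. For $x\in B_0$, $u>0$ and a unit vector $e$,*
$$\int\sup_{y\in B_0,\ \|y-x\|\le u}\partial_e\ell(y;z)\,P(dz)\le\langle\nabla R(x),e\rangle+4d^2H'u .$$

*The MSE.* With $a$ and $\tau$ as in Lemma 4, put $\Delta=r_a(\hat R)+\|\bar g\|/a$. Lemmas 1 and 4 give
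$$\mathbb E\Delta^2\le4\tau^2v+4G^2v/a^2\le Cd^6v.\tag{4}$$
If $x$ minimizes $\hat R$ on $B_0$, then $\hat R(0)-\hat R(x)\le\|\bar g\|\,\|x\|$ by convexity. So $\|x\|\le\Delta$ by (3).

Let $\mathcal E=\{\Delta<\rho/2\}$. On $\mathcal E$, the point $\hat\theta$ lies in the interior of $B_0$. Otherwise the segment from $x$ to $\hat\theta$ would contain a minimizer over $B_0$ of norm $\rho/2>\Delta$. Hence $\|\hat\theta\|\le\Delta$ on $\mathcal E$. Off $\mathcal E$, we have $\|\hat\theta\|\le M\le2M\Delta/\rho$. The MSE bound now follows from (4), and so does
$$\mathbb P(\mathcal E^c)\le Cd^6v.\tag{5}$$

*The bias.* Let $\bar\theta=\hat\theta$ on $\mathcal E$. Off $\mathcal E$, let $\bar\theta$ be the least-norm minimizer of $\hat R$ on $B_0$. Fix a unit vector $e$. Since $\bar\theta$ is an interior minimizer on $\mathcal E$,
$$\frac1n\sum_j\partial_e\ell_j(\bar\theta)\ge-G\,\mathbf 1_{\mathcal E^c}.\tag{6}$$

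Let $q$ attain $\varepsilon$. Let $\theta_j$ be the least-norm minimizer of $F_j$ on $B_0$, and put $u_j=\max\{r_a(F_j),\gamma/a\}$. Both depend only on the observations outside $N_j$. Lemma 4 gives $\mathbb Eu_j\le6\tau\varepsilon$. Since $F_j(\bar\theta)-F_j(\theta_j)\le\gamma\|\bar\theta-\theta_j\|$, property (3) gives $\|\bar\theta-\theta_j\|\le u_j$.

Define
$$\Psi_j(z)=\sup_{y\in B_0,\ \|y-\theta_j\|\le u_j}\partial_e\ell(y;z)\in[-G,G].$$
Then $\partial_e\ell_j(\bar\theta)\le\Psi_j(Z_j)$. We apply (1), then Lemma 5, then the Lipschitz continuity of $\nabla R$:
$$\begin{aligned}\mathbb E\,\partial_e\ell_j(\bar\theta)&\le\mathbb E\int\Psi_j\,dP+2G\varphi(q)\\&\le\langle\mathbb E\nabla R(\theta_j),e\rangle+4d^2H'\,\mathbb Eu_j+2G\varepsilon\\&\le\langle\mathbb E\nabla R(\bar\theta),e\rangle+(4d^2H'+H)\,6\tau\varepsilon+2G\varepsilon .\end{aligned}$$
Average over $j$ and use (5), (6) and $v\le\varepsilon$. This gives $\langle\mathbb E\nabla R(\bar\theta),e\rangle\ge-Cd^6\varepsilon$ for every unit vector $e$, that is,
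$$\|\mathbb E\nabla R(\bar\theta)\|\le Cd^6\varepsilon .$$
Finally, $\|\nabla R(\bar\theta)-A\bar\theta\|\le L\Delta^2/2$ by Assumption 3. Therefore
$$\|\mathbb E\hat\theta\|\le\frac1\lambda\Big(\|\mathbb E\nabla R(\bar\theta)\|+\frac L2\,\mathbb E\Delta^2\Big)+2M\,\mathbb P(\mathcal E^c)\le Cd^6\varepsilon.\qquad∎$$

### 6.2 Proofs of the lemmas

**Proof of Lemma 1.** Let $\mu$ be the law of $(Z_j,Z_l)$ minus $P\otimes P$, and put $\beta_{jl}=\beta(Z_j,Z_l)$. The measure $|\mu|$ has mass $2\beta_{jl}$, and both its marginals are at most $2P$. Since $f$ is centered, Hölder's inequality gives
$$|\mathbb E\langle f(Z_j),f(Z_l)\rangle|\le\int\|f(z)\|\,\|f(z')\|\,d|\mu|\le2\beta_{jl}^{1-2/p}\|f\|_{L^p}^2 .$$
For fixed $j$, at most $q$ indices $l$ have $\beta_{jl}>\varphi(q)$. So the $(q+1)$-th largest of the $\beta_{jl}$ is at most $\varphi(q)$, and $\sum_l\beta_{jl}^{1-2/p}\le nv^{(p)}$. Sum over $j$ and divide by $n^2$. ∎

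**Proof of Lemma 2.** Let $\theta$ and $\tilde\theta$ minimize $F$ and $\tilde F$, and put $y=ar^2$. Since $F(\tilde\theta)-F(\theta)\le\gamma\|\tilde\theta-\theta\|$, property (3) gives $\|\tilde\theta-\theta\|\le r$. Hence $\tilde\theta\in K_F(y)$, a set of diameter at most $r$ by (2). For $x\in K_F(y)$,
$$\tilde F(x)-\tilde F(\tilde\theta)\le F(x)-F(\tilde\theta)+\gamma r\le(1+\eta)y .$$
This proves the inclusion.

Next, suppose that $F(x)-F(\theta)=cy$ with $c\ge1$. By convexity, $\theta+(x-\theta)/c\in K_F(y)$, so $\|x-\theta\|\le cr$. Thus
$$\tilde F(x)-\min\tilde F\ge\tilde F(x)-\tilde F(\theta)\ge cy-\gamma cr\ge(1-\eta)cy .$$
It follows that $K_{\tilde F}((1+\eta)y)\subset K_F(c_1y)$, where $c_1=(1+\eta)/(1-\eta)$.

The homothety of center $\theta$ and ratio $1/c_1$ maps $K_F(c_1y)$ into $K_F(y)$, so the ratio of volumes is at most $c_1^d$. By convexity, $\log\frac{1+\eta}{1-\eta}\le2\eta\log3$ on $[0,1/2]$. Hence $c_1^d\le3$.

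The last claim is trivial if $r_a(F)=0$. Otherwise, apply the inclusion with $r=r_a(F)$ to a pair of points attaining this radius. ∎

**Proof of Lemma 3.** Claim 1 follows from Jensen's inequality and the Lipschitz bound.

For claim 2, let $h$ be an affine minorant of $f$ that touches $f$ at $c_{K'}$. Then
$$\operatorname{vol}(K)J_f(K)\le\int_K(f-h)\le\int_{K'}(f-h)=\operatorname{vol}(K')J_f(K').$$

For claim 3, let $x,x'\in K$ realize $D=\operatorname{diam}K$, and put $e=(x'-x)/D$. A section of $K$ orthogonal to $e$, of $(d-1)$-volume $s$, spans two cones with apexes $x$ and $x'$. Their total volume is $sD/d$, which is at most $\operatorname{vol}K$.

So if $V$ is uniform on $K$, then $\langle V,e\rangle$ has density at most $d/D$. Under such a bound, a uniform law on an interval has the least variance, so $\operatorname{Var}\langle V,e\rangle\ge D^2/(12d^2)$. Strong convexity gives $J_R(K)\ge\frac\lambda2\mathbb E\|V-c_K\|^2$, and the claim follows. ∎

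**Proof of Lemma 4.** Define
$$\eta_k=\frac{2^{-k}}{8d},\qquad a_0=a,\qquad a_{k+1}=(1+\eta_k)^2a_k,\qquad X_k=r_{a_k}(\hat R).$$
Then $a\le a_k\le ae^{1/2}\le2a$ and $X_k\le\rho$. We claim that for all integers $k,q\ge0$ and all $t>0$ with $t\ge2^k\tau q/n$,
$$\mathbb E\big[X_k\mathbf 1_{\{X_k\ge t\}}\big]\le\tau\varphi(q)+\frac14\,\mathbb E\big[X_{k+1}\mathbf 1_{\{X_{k+1}\ge t\}}\big].\tag{7}$$
For $q=0$ we use empty windows, for which the bound $\beta\le\varphi(0)=1$ is trivial.

*Step 1: comparing radii.* The condition on $t$ gives $\gamma\le\eta_ka_kt$. Put $a'=(1+\eta_k)a_k$ and $s_j=r_{a'}(F_j)$. Two applications of the last claim of Lemma 2 give
$$X_k\ge t\ \Longrightarrow\ s_j\ge X_k,\qquad\quad s_j\ge t\ \Longrightarrow\ X_{k+1}\ge s_j.\tag{8}$$

When $s_j\ge t$, let $\sigma_j\in2^{\mathbb Z}$ satisfy $s_j\le\sigma_j<2s_j$, and put $K_j=K_{F_j}(a'\sigma_j^2)$. This is a convex body, and $s_j\le\operatorname{diam}K_j\le\sigma_j$ by (2). Define
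$$\Phi_j(z)=J_{\ell(\cdot;z)}(K_j)/\sigma_j\quad\text{if }s_j\ge t,\qquad\Phi_j(z)=0\quad\text{otherwise}.$$
By Lemma 3(1), the function $\Phi_j$ takes values in $[0,G]$. It is determined by the observations outside $N_j$.

*Step 2: a lower bound in expectation.* By Lemma 3(3) and the first implication in (8),
$$\int\Phi_j\,dP\ge\frac{\lambda}{48d^2}\,s_j\mathbf 1_{\{s_j\ge t\}}\ge\frac{\lambda}{48d^2}\,X_k\mathbf 1_{\{X_k\ge t\}} .$$
Inequality (1) then gives
$$\mathbb E\,\Phi_j(Z_j)\ge\frac\lambda{48d^2}\,\mathbb E\big[X_k\mathbf 1_{\{X_k\ge t\}}\big]-G\varphi(q).\tag{9}$$

*Step 3: an upper bound for every sample.* For $\sigma\in2^{\mathbb Z}$, put $K^\sigma=K_{\hat R}(a_{k+1}\sigma^2)$. These sets do not depend on $j$.

If $s_j\ge t$, Lemma 2 shows that $K_j\subset K^{\sigma_j}$, with a ratio of volumes at most $3$. By Lemma 3(2),
$$\Phi_j(Z_j)\le3J_{\ell_j}(K^{\sigma_j})/\sigma_j .$$
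In this case, (8) also gives $X_{k+1}\ge t$ and $\sigma_j<2X_{k+1}$.

All Jensen gaps of the losses are non-negative, so we may sum over every possible value of $\sigma_j$. Averaging over $j$ and using linearity,
$$\frac1n\sum_j\Phi_j(Z_j)\le\mathbf 1_{\{X_{k+1}\ge t\}}\sum_{\sigma<2X_{k+1}}\frac{3J_{\hat R}(K^\sigma)}\sigma\le12a_{k+1}X_{k+1}\mathbf 1_{\{X_{k+1}\ge t\}}.\tag{10}$$
The last step uses $J_{\hat R}(K^\sigma)\le a_{k+1}\sigma^2$, which holds because $\hat R$ varies by at most that amount on $K^\sigma$.

Now combine (9) and (10). Since $48d^2G/\lambda\le\tau$ and $576d^2a_{k+1}/\lambda\le1/4$, we obtain (7).

*Step 4: the second moment.* In (7), take $q=\lfloor nt/(2^k\tau)\rfloor$ and integrate over $t>0$. With this choice, $\int_0^\infty\varphi(q)\,dt=2^k\tau v$. Hence
$$\mathbb EX_k^2\le2^k\tau^2v+\tfrac14\,\mathbb EX_{k+1}^2 .$$
The $X_k$ are uniformly bounded, so iteration gives $\mathbb EX_0^2\le2\tau^2v$.

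*Step 5: the first moment.* Let $q$ attain $\varepsilon$, and take $t=2^k\tau q/n$ in (7). Then
$$\mathbb EX_k\le2^k\tau q/n+\tau\varphi(q)+\tfrac14\,\mathbb EX_{k+1}\le2^k\tau\varepsilon+\tfrac14\,\mathbb EX_{k+1}.$$
Iteration gives $\mathbb EX_1\le4\tau\varepsilon$.

If $r_a(F_j)\ge\tau q/n=\gamma/(\eta_0a)$, Lemma 2 yields $r_a(F_j)\le r_{(1+\eta_0)a}(\hat R)\le X_1$. So in all cases $r_a(F_j)\le X_1+\tau q/n$, and $\mathbb E\,r_a(F_j)\le5\tau\varepsilon$. ∎

## 7 Conclusion

We extended the local bounds of GEV to arbitrary dependence within a node, for smooth losses and for convex Lipschitz losses. On question (i), the worst-case MSE has order $v$. The worst-case bias has order $v$ for smooth losses with bounded derivatives and order $\varepsilon$ for Lipschitz losses. On question (ii), Algorithm 1 is rate-optimal among convex weightings for all sample sizes and profiles.

The results have four limitations. The constants are polynomial in $d$ and are not optimized, whereas those of GEV are logarithmic in their setting. We do not claim that Theorem 1(a) is sharp for finite $p$. The example of Section 5.3 has very little gradient noise at $\theta^*$, so a lower bound on that noise might permit a smaller bias. Finally, the weights require the orders of $v_i$ and $b_i$ to be known, and adapting to an unknown profile remains open.
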